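\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.5cm,right=3.5cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{globalization}{Theorem (van den Dries--Goldbring)}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{A Group Configuration Theorem for Joint Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The assumption behind Bayes' formula, the existence of a joint
  density, can force a model to have a group structure.  Let
  $\Theta,X_1,X_2,Y_1,Y_2,Z$ be random variables in standard Borel
  spaces.  Suppose that in each of the triples $(\Theta,X_1,Y_1)$,
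  $(\Theta,X_2,Y_2)$, $(X_1,X_2,Z)$ and $(Y_1,Y_2,Z)$, any two members
  determine the third.  We prove that the following are equivalent:
  \begin{enumerate}
  \item $(\Theta,X_1,X_2)$ has a joint density, and so do the pairs
    $(\Theta,Y_i)$ and $(X_i,Y_i)$,
  \item every triple other than the four listed has a joint density,
  \item the probability space splits into countably many events, on
    each of which the variables can be recoded as elements of a locally
    compact second countable group, so that $Y_i=\Theta X_i$,
    $Z=X_1^{-1}X_2$, and $(\Theta,X_1,X_2)$ has a density w.r.t.\ Haar
    measure.
  \end{enumerate}
  No continuity is assumed, and the densities may vanish on arbitrary
  sets.  The group on each event is unique up to local isomorphism.  We
  draw two consequences.  A cancellative Borel operation with
  nonsingular translations that is associative with positive probability
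  is, after recoding, the multiplication of a locally compact group on a
  set of positive measure.  And no algorithm decides whether finitely
  many assumptions of joint density and functional dependence imply that
  Bayes' formula is valid for a given pair.
  \bigskip

  \noindent
  \textbf{AMS subject classifications:} 60A10; 22D05; 28C10; 62A01; 03D35.
\end{abstract}

\section{Preliminaries}

All random variables take values in standard Borel spaces, all functions
are Borel, and identities between random variables hold almost surely.
We write $P_V$ for the distribution of $V$.  If each of $V$ and $V^*$ is
a function of the other, we call $V^*$ a \emph{recoding} of $V$ and
write $V^*\equiv V$.  We use inner regularity, Lusin's theorem, and the
fact that injective Borel maps have Borel images and Borel inverses
\citep{kechris1995}.

The variables $V_1,\dots,V_n$ have a \emph{joint density} if
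\[
P_{V_1,\dots,V_n}\ll P_{V_1}\times\dots\times P_{V_n},
\]
or equivalently, if their distribution has a density w.r.t.\ some
product of $\sigma$-finite measures.  \citet{kujala2011} showed that
when one variable has a conditional density given another, Bayes'
formula produces the reverse conditional distribution exactly when the
pair has a joint density.  Accordingly, we say that \emph{Bayes' formula
is valid} for such a pair.  Joint densities persist when we omit
variables, apply a function to each variable separately, or condition on
an event of positive probability.

A property holds \emph{piecewise} if the probability space splits, up to
a null set, into countably many events of positive probability,
conditionally on each of which the property holds.  For this it suffices
that every event of positive probability contains one on which the
property holds: take a maximal disjoint family.  We call this argument
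\emph{exhaustion}.  The properties considered below survive
conditioning, so finitely many piecewise properties can be arranged on
the same pieces.  Variables that have a joint density piecewise have a
joint density, because each conditional marginal is dominated by the
unconditional one.

\begin{lemma}\label{descent}
  Suppose that $U$ and $V$ have a joint density, and that $W$ and $R$
  are functions of $V$.  If $R$ is also a function of $(U,W)$, then $R$
  is piecewise a function of $W$.
\end{lemma}
\begin{proof}
  Write $W=h(V)$ and $R=r(V)=f(U,W)$.  The set of $(u,v)$ with
  $r(v)=f(u,h(v))$ has full $P_{U,V}$-measure, hence positive
  $P_U\times P_V$-measure.  So for some $u_0$ the event $R=f(u_0,W)$
  has positive probability.  Apply exhaustion.
\end{proof}

\begin{lemma}\label{prune}
  Let $\lambda_0,\lambda_1,\lambda_2$ be $\sigma$-finite measures on
  Polish spaces $\mathsf T,\mathsf X_1,\mathsf X_2$, let
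  $D^0\subset\mathsf T\times\mathsf X_1\times\mathsf X_2$ be a compact
  set of positive product measure, and let $0<\eps<1$.  Then there are
  compact sets $B_i\subset\mathsf X_i$ of finite positive measure and a
  compact set $D\subset D^0\cap(\mathsf T\times B_1\times B_2)$ such
  that, with $\mu_i$ the normalized restriction of $\lambda_i$ to $B_i$,
  \begin{enumerate}
  \item[(i)] the projection of $D$ to $\mathsf T$ has positive measure,
  \item[(ii)] every nonempty section $\{x_2:(t,x_1,x_2)\in D\}$ has
    $\mu_2$-measure at least $1-\eps$, and likewise with the indices
    exchanged.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $\eta=\eps/2$.  Approximating $D^0$ by finite disjoint unions of
  boxes, we find a box $B_0\times B_1\times B_2$ in which $D^0$ has
  relative measure greater than $1-\eta^2$.  By inner regularity the
  sides can be taken compact.  Replace $D^0$ by its intersection with
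  the box.  The set $K^0$ of those $t$ with
  $(\mu_1\times\mu_2)(D^0_t)\ge1-\eta^2$ has positive measure.  Let $D$
  consist of the points of $D^0$ with
  \[
  t\in K^0,\qquad \mu_2(D^0_{t,x_1})\ge1-\eta,\qquad
  \mu_1(D^0_{t,x_2})\ge1-\eta,
  \]
  where subscripts denote sections.  The measure of a section of a
  compact set is upper semicontinuous, so $D$ is compact.  For each
  $t\in K^0$, Markov's inequality shows that the second condition
  excludes a set of $x_1$ of measure at most $\eta$, and the third a set
  of $x_2$ of measure at most $\eta$.  This gives (i) and (ii).
\end{proof}

We abbreviate \emph{locally compact, second countable and Hausdorff} to
\emph{lcsc}.  A variable in an lcsc group has a \emph{Haar density} if
its distribution is dominated by Haar measure.  Haar null sets are
preserved by inversion and by translations on both sides.

A \emph{local group} is a Hausdorff space $O$ with an element $1$, a
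continuous inversion $O\to O$, and a continuous product defined on an
open subset of $O^2$, subject to two rules.  First, $1g=g1=g$ and
$gg^{-1}=g^{-1}g=1$ for all $g$.  Second, if $gh$ and $hk$ are defined
and one of $(gh)k$ and $g(hk)$ is defined, then so is the other and they
are equal.  We need the following result of
\citet[Theorem~1.1]{dries2010}, which rests on the solution of Hilbert's
fifth problem for local groups by \citet{goldbring2010}.

\begin{globalization}
  In a locally compact local group $O$, some symmetric open neighborhood
  $O'$ of $1$ can be identified with an open neighborhood of $1$ in a
  Hausdorff topological group $G$, in such a way that the topologies and
  inversions agree and, for $g,h,k\in O'$, the equation $gh=k$ holds in
  $O$ if and only if it holds in $G$.
\end{globalization}

If $O$ is second countable, we can take $G$ to be lcsc by passing to the
open subgroup generated by $O'$.

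\section{Regularity conditions and group structure}

\begin{definition}
  Three random variables form a \emph{triangle} if each is piecewise a
  function of the other two.  Six random variables
  $\Theta,X_1,X_2,Y_1,Y_2,Z$ form a \emph{configuration} if
  \[
  (\Theta,X_1,Y_1),\quad(\Theta,X_2,Y_2),\quad(X_1,X_2,Z),\quad(Y_1,Y_2,Z)
  \]
  are triangles.  The configuration is a \emph{Haar configuration} if
  the six variables have recodings in one lcsc group such that
  $(\Theta^*,X_1^*,X_2^*)$ has a Haar density and
  \[
  Y_1^*=\Theta^*X_1^*,\qquad Y_2^*=\Theta^*X_2^*,\qquad
  Z^*=(X_1^*)^{-1}X_2^*.
  \]
\end{definition}

\begin{theorem}\label{main}
  For a configuration, the following are equivalent:
  \begin{enumerate}
  \item $(\Theta,X_1,X_2)$ has a joint density, and Bayes' formula is
    valid for the four pairs $(\Theta,Y_i)$ and $(X_i,Y_i)$, $i=1,2$,
  \item each of the sixteen triples other than the four defining
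    triangles has a joint density,
  \item the configuration is piecewise a Haar configuration.
  \end{enumerate}
\end{theorem}

This pattern of six variables is the regular case of the group
configuration of Zilber and Hrushovski, in which independence is
model-theoretic; see \citet[Chapter~5]{pillay1996}, and
\citet{peterzil2019} for an o-minimal version.  The closest
probabilistic result known to us is that of \citet{matus1999}: if the
variables have finitely many values, the functional relations are exact,
and the sixteen triples are independent, then the configuration comes
from a finite group.  \citet{weil1940} and \citet{mackey1957} obtain a
locally compact topology from an invariant measure or measure class on a
given group, and \citet{hrushovski2012} obtains locally compact groups
from approximate subgroups of a given group.

In Theorem~\ref{main} no group is given.  Moreover, since the densities
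may vanish, the maps from which the group has to be built are only
partially defined, and there is no invariant measure class to start
from.  The theorem is a statement about continuous variables: discrete
variables are piecewise constant, and so satisfy condition 3 with the
trivial group.  It gives no bound on the probabilities of the pieces,
and we do not treat the analogue for actions with nontrivial
stabilizers.

\begin{example}
  None of the five requirements in condition 1 can be omitted.  Put
  $Y_i=\Theta+X_i$ and $Z=X_2-X_1$, with $\Theta$ and $X_1$ independent
  standard normal variables.  If $X_2=X_1$, only the triple fails to
  have a joint density.  If $X_2=0$, only the pair $(\Theta,Y_2)$ fails.
  If we regard $\Theta$ and $X_1$ as points on an axis of the plane and
  take $X_2$ independent and standard normal in the plane, only
  $(X_2,Y_2)$ fails.  The other two cases are symmetric.
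\end{example}

The group is determined by a single triangle, as far as local data can
determine it.  A \emph{local homomorphism} between lcsc groups is a
continuous map $\phi$ on a neighborhood of $1$ with
$\phi(gh)=\phi(g)\phi(h)$ whenever $g,h,gh$ lie in that neighborhood.
We identify local homomorphisms that agree near $1$, and call the
invertible ones \emph{local isomorphisms}.

\begin{definition}
  Let $U$ and $U'=f(U)$ have Haar densities in lcsc groups.  We say that
  $U'$ has \emph{slope} $\phi$ w.r.t.\ $U$ if $\phi$ is a local
  homomorphism and there are a Borel set $A$ with $P_U(A)=1$ and a
  neighborhood $N$ of $1$ such that
  \[
  f(x')f(x)^{-1}=\phi(x'x^{-1})\qquad
  \text{for all $x,x'\in A$ with $x'x^{-1}\in N$.}
  \]
\end{definition}

A slope is unique if it exists, since by the Steinhaus--Weil theorem
$AA^{-1}$ is a neighborhood of $1$ for every such $A$.  Slopes survive
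conditioning, and the slope of a composition is the composition of the
slopes.

\begin{theorem}\label{unique}
  Let $G$ and $H$ be lcsc groups, and let $(U,V)$ and $(U',V')$ have
  Haar densities in $G^2$ and $H^2$.  Suppose that
  \[
  U'\equiv U,\qquad V'\equiv V,\qquad (U')^{-1}V'\equiv U^{-1}V.
  \]
  Then, piecewise, one and the same local isomorphism is the slope of
  $U'$ w.r.t.\ $U$ and of $V'$ w.r.t.\ $V$.  In particular, $G$ and $H$
  are locally isomorphic.
\end{theorem}

\begin{example}
  The pieces in Theorem~\ref{main} are necessary.  Toss a fair coin to
  choose between a Haar configuration in $\mathbb R$ and one in
  $(\mathbb Z/2)^{\mathbb N}$, using disjoint value spaces.  Condition 3
  holds.  By Theorem~\ref{unique}, a single group describing the whole
  configuration would be locally isomorphic to both, which is
  impossible.
\end{example}

\subsection{Bayes' theorem}

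Think of $\Theta$ as a parameter, of $X_1,X_2$ as errors independent of
it, and of $Y_1,Y_2$ as observations.  The first two triangles describe
an invertible functional model \citep[see][]{dawid1982}.  The last two
provide a statistic $Z$ of the data that depends on the errors alone,
and is therefore ancillary.  The standard example is the location model,
with the ancillary $Z=Y_2-Y_1$ of \citet{fisher1934}.

Theorem~\ref{main} is a converse to Fisher's construction.  Suppose that
the errors have a joint density, and that Bayes' formula is valid both
for inferring the parameter from each observation and for inferring the
error in it.  Then, piecewise, translation on a locally compact group is
the only mechanism that admits such an ancillary.  The characterizations
of group models by \citet{lindley1958} and \citet{brillinger1963} start
from different hypotheses and rely on differentiability.

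Bayes' formula itself then takes a specific form.  On a given piece, let
$m$ be a left Haar measure and let $q$ be the density of
$(\Theta^*,X_1^*,X_2^*)$ w.r.t.\ $m^3$.  By left invariance, the
posterior density of $\Theta^*$ is
\[
p(t\mid y_1,y_2)=\frac{q(t,t^{-1}y_1,t^{-1}y_2)}
{\int q(s,s^{-1}y_1,s^{-1}y_2)\,dm(s)},
\]
as in the translation models of \citet{pitman1939}.  The piece need not
be observable, and conditioning on it need not preserve the independence
of the parameter and the errors.

\subsection{Partially associative operations}

Theorem~\ref{main} gives a version of the Weil--Mackey theorem in which
associativity is required only with positive probability.

\begin{corollary}\label{assoc}
  Let $\mu$ be a probability measure on a standard Borel space
  $\mathsf X$.  Let $\circ$ be a Borel map from a Borel subset of
  $\mathsf X^2$ to $\mathsf X$ that is injective in each variable
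  separately.  Assume that for $\mu$-a.e.\ $u$, preimages of null sets
  under $v\mapsto u\circ v$ and $v\mapsto v\circ u$ are null.  Suppose
  that
  \[
  (u\circ v)\circ w=u\circ(v\circ w)
  \]
  holds, with both sides defined, on a set of positive $\mu^3$-measure.
  Then there are an lcsc group $G$, Borel sets $A_1,A_2,A_3$, and Borel
  injections $f_k:A_k\to G$, each carrying $\mu|_{A_k}$ to a measure
  dominated by Haar measure, such that
  \[
  f_1(u)f_2(v)=f_3(u\circ v)
  \]
  holds, with both sides defined, on a set of positive $\mu^2$-measure.
\end{corollary}

\citet{gowers2020} studied the corresponding question for finite sets,
where one asks for a subset whose density is bounded below independently
of the size of the set.  They obtained approximate agreement with a
metric group, and \citet{green2020} showed that exact agreement with a
group cannot be had.  Corollary~\ref{assoc} makes no such quantitative
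claim.  It shows that on a fixed standard measure space, exact agreement
does hold.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{3 $\Rightarrow$ 2:} It suffices to consider a Haar configuration
in a group $G$.  Take $g_0$ independent of it and with a Haar density,
and put $g_3=g_0\Theta^*$ and $g_i=g_3X_i^*$ for $i=1,2$.  The six
recoded variables are of the form $g_u^{-1}g_v$, one for each edge of
the complete graph on $\{0,1,2,3\}$, and the sixteen triples correspond
to its spanning trees.  For each tree, passing from $(g_0,\dots,g_3)$ to
$g_0$ and the three edge variables is a bijection of $G^4$.  It
preserves null sets in both directions, as one sees by changing one leaf
at a time and using Fubini's theorem.  The tree $(\Theta^*,X_1^*,X_2^*)$
has a Haar density, and hence so does every tree.

\medskip\noindent
\textbf{2 $\Rightarrow$ 1:} Each of the four pairs is contained in one of
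the sixteen triples.

\medskip\noindent
\textbf{1 $\Rightarrow$ 3:} By exhaustion, it suffices to find one event
of positive probability on which we have a Haar configuration.  After
conditioning, we may assume that each member of each triangle is a
function of the other two.  Fix Polish metrics on the value spaces
$\mathsf T,\mathsf X_i,\mathsf Y_i,\mathsf Z$, which we take to be
disjoint, and put $\eps=1/100$.

\step{Step 1: localization.}
Choose a compact set $C^0$ of positive probability in the product of the
six spaces, on which the twelve functional relations hold identically
and the density of $(\Theta,X_1,X_2)$ w.r.t.\ the product of its
marginals is positive.  It projects bijectively onto a compact set
$D^0\subset\mathsf T\times\mathsf X_1\times\mathsf X_2$, and on $D^0$ the
measures $P_{\Theta,X_1,X_2}$ and $P_\Theta\times P_{X_1}\times P_{X_2}$
have the same null sets.  Apply Lemma~\ref{prune} to the three marginals
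to obtain $D$, $\mu_1$ and $\mu_2$.  Let $C$ be the part of $C^0$ above
$D$, and let $D_i$ be the projection of $D$ to
$\mathsf T\times\mathsf X_i$.

For $(t,x)\in D_i$, let $\alpha_tx$ be the $Y_i$-coordinate of the
points of $C$ above $(t,x)$.  The set of all triples $(t,x,\alpha_tx)$ is
compact, and $\alpha_tx$ is injective in each of $t$ and $x$.  For $t$
in the projection of $D$, the domain of $\alpha_t$ has $\mu_i$-measure
at least $1-\eps$, since it contains a nonempty section of $D$.
Similarly, let $z(x_1,x_2)$ be the $Z$-coordinate of the points of $C$
above $(x_1,x_2)$.  This partial function is injective in each variable.

By Lemma~\ref{prune}(ii), the restriction of $P_\Theta\times\mu_i$ to
$D_i$ is dominated by $P_{\Theta,X_i}$.  Its images under
$(t,x)\mapsto(t,\alpha_tx)$ and $(t,x)\mapsto(x,\alpha_tx)$ are therefore
dominated by $P_{\Theta,Y_i}$ and $P_{X_i,Y_i}$.  By condition 1, they
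have densities w.r.t.\ $P_\Theta\times P_{Y_i}$ and
$P_{X_i}\times P_{Y_i}$.  Taking sections of the first density, we see
that
\[
\nu_{i,t}(B):=\mu_i\{x:\alpha_tx\in B\},\qquad B\subset\mathsf Y_i,
\]
is, for almost every $t$, an element of $L^1(P_{Y_i})$ depending
measurably on $t$.  This space is separable.  Hence the projection of
$D$ contains a compact set $K$ with $P_\Theta(K)>0$ such that
\begin{equation}\label{close}
|\nu_{i,s}(B)-\nu_{i,t}(B)|\le\eps
\qquad\text{for all $s,t\in K$, all Borel $B$, and $i=1,2$.}
\end{equation}
Discard the points of $C$, $D$ and $D_i$ with $t\notin K$, and let
$\lambda$ be $P_\Theta$ conditioned on $K$.  For Borel $S\subset K$, put
\[
\rho^S_x(B):=\lambda\{t\in S:\alpha_tx\in B\}.
\]
The second density shows that, for $\mu_i$-a.e.\ $x$, this measure is an
element of $L^1(P_{Y_i})$ depending measurably on $x$.

\step{Step 2: rigidity of short words.}
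A \emph{letter} is a pair $(s,t)\in K^2$.  It acts on each $\mathsf X_i$
as the partial injection $\alpha_s^{-1}\alpha_t$.  A \emph{word} is a
string of one, two or three letters, acting by composition.  Reversing
the string and each of its letters gives a word $w^{-1}$ that acts as
the inverse of $w$.

For a word $w$ of length $n$ and a Borel set $B\subset\mathsf X_i$,
\begin{equation}\label{measure}
\mu_i(w^{-1}B)\ge\mu_i(B)-2n\eps.
\end{equation}
Indeed, for a letter $(s,t)$ the left side is $\nu_{i,t}(\alpha_sB)$.
By \eqref{close} this is at least $\nu_{i,s}(\alpha_sB)-\eps$, which is
at least $\mu_i(B)-2\eps$.  The general case follows by induction.  In
particular, any three words are simultaneously defined at some point.

Next, if $w$ has length $n$ and $wx_1$ is defined, then
\begin{equation}\label{preserve}
\mu_2\{x_2:z(wx_1,wx_2)=z(x_1,x_2)\}\ge1-6n\eps,
\end{equation}
where the equation includes the requirement that both sides be defined.
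The same holds with the indices exchanged.  To prove this, first let
$\gamma=(s,t)$ be a letter defined at $x_1$.  By Lemma~\ref{prune}(ii)
and \eqref{measure}, the conditions
\[
(t,x_1,x_2)\in D,\qquad (s,\gamma x_1,\gamma x_2)\in D
\]
both hold outside a set of $x_2$ of measure at most $4\eps$.  The two
corresponding points of $C$ have the same $Y_1$- and $Y_2$-coordinates.
They therefore have the same $Z$-coordinate, which proves
\eqref{preserve} for $\gamma$.  For $w=w'\gamma$, intersect the set for
$\gamma$ at $x_1$ with the $\gamma$-preimage of the set for $w'$ at
$\gamma x_1$.  By \eqref{measure}, the exceptional measure is at most
$4\eps+2\eps+6(n-1)\eps$.

We now obtain an exact statement from these estimates:
\begin{quote}
(R) \emph{Two words that agree at one point of
$\mathsf X_1\cup\mathsf X_2$ agree at every point where both are
defined.}
\end{quote}
Suppose that $wx_1=w'x_1$.  Let $B$ be the intersection of the sets in
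\eqref{preserve} for $w$ and $w'$ at $x_1$, so that
$\mu_2(B)\ge1-36\eps$.  For $x_2\in B$ we have
$z(wx_1,wx_2)=z(wx_1,w'x_2)$, and so $wx_2=w'x_2$.  If both words are
defined at another point $x_1'\in\mathsf X_1$, the corresponding set for
$x_1'$ meets $B$, because $72\eps<1$.  At a common point $x_2$,
\[
z(wx_1',wx_2)=z(x_1',x_2)=z(w'x_1',w'x_2)=z(w'x_1',wx_2),
\]
whence $wx_1'=w'x_1'$.  We have also found a point of agreement in
$\mathsf X_2$, so the same argument with the indices exchanged completes
the proof of (R).

\step{Step 3: a locally compact local group.}
Write $w\sim w'$ if the words agree somewhere.  By (R), and because any
three words have a common point of definition, this is an equivalence
relation.  The words form the compact metrizable space
$K^2\sqcup K^4\sqcup K^6$, and the set of all triples $(w,x,wx)$ is
compact.  Hence $\sim$ is closed, and the quotient $Q$ is compact and
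metrizable.

Write $[w]$ for the class of $w$, and $Q_1$ for the compact set of
classes $[s,t]$ of letters.  Inversion respects $\sim$.  So does
concatenation: if $v\sim v'$ and $w\sim w'$, and if $vw$ and $v'w'$ are
words, apply (R) twice at a point where both are defined.  We thus have
a continuous inversion on $Q$ and a continuous product
$Q_1\times Q_1\to Q$, and a product of three elements of $Q_1$ does not
depend on the bracketing.  All letters $(t,t)$ have the same class $1$,
which is neutral, and
\begin{equation}\label{cocycle}
[r,s][s,t]=[r,t],\qquad [s,t]^{-1}=[t,s],\qquad
[s,t]=1\iff s=t.
\end{equation}
The last assertion holds because $\alpha_tx$ is injective in $t$.  By
(R), a word of class $1$ fixes every point of its domain.

We claim that $1$ has a symmetric open neighborhood $O$ in $Q$ with the
following property:
\begin{quote}
(S) \emph{If $S\subset K$ is Borel and $\lambda(S)=1$, then every element
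of $O$ equals $[s,t]$ for some $s,t\in S$.}
\end{quote}
The total mass of $\rho^K_x$ is at most $1$, and its $\mu_1$-average is
at least $1-\eps$.  By Lusin's theorem there is a compact set
$F\subset\mathsf X_1$ with $\mu_1(F)\ge1-2\eps$ on which
$x\mapsto\rho^K_x$ is nonzero and continuous in $L^1(P_{Y_1})$.  By
compactness there is $\delta>0$ such that $\rho^K_x$ and $\rho^K_{x'}$
are not mutually singular whenever $x,x'\in F$ are at distance less than
$\delta$.

The words that move some point of $\mathsf X_1$ by at least $\delta$ form
a compact set.  This set is closed under inversion and contains no word
of class $1$.  Let $O$ be the complement of its image in $Q$.  Given
$[w]\in O$, use \eqref{measure} to choose $x\in F$ with $wx\in F$.  The
measures $\rho^K_x$ and $\rho^K_{wx}$ are carried by the Borel sets
$\{\alpha_tx:t\in S\}$ and $\{\alpha_s(wx):s\in S\}$.  As the measures
are not mutually singular, these sets meet.  So $w$ agrees at $x$ with a
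letter $(s,t)\in S^2$, and (S) follows.

In particular, $O\subset Q_1$.  Restrict the product to the open set of
pairs in $O^2$ whose product lies in $O$.  This makes $O$ a local group.
Being open in $Q$, it is locally compact and second countable.  By the
theorem of van den Dries and Goldbring, we may shrink $O$ and identify
it with a neighborhood of $1$ in an lcsc group $G$.

\step{Step 4: Haar measure.}
This step adapts the Fubini argument behind the converse of the
Steinhaus--Weil theorem \citep[see][]{bingham2016}.  Cover $K$ by
finitely many nonempty relatively open sets $K_j$ such that $[s,t]\in O$
for all $s,t\in K_j$.  Fix $t_j\in K_j$ and put $\tau_j(t)=[t_j,t]$ for
$t\in K_j$.  By \eqref{cocycle}, $\tau_j$ is a continuous injection into
$G$, and
\begin{equation}\label{tau}
\tau_j(s)^{-1}\tau_j(t)=[s,t]\qquad\text{in $G$, for $s,t\in K_j$.}
\end{equation}
The image in $Q$ of the compact set
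$K^2\setminus\bigcup_jK_j\times K_j$ does not contain $1$.  Let $O_1$ be
its complement in $O$, an open neighborhood of $1$.

Suppose that for every $j$, the image of $\lambda|_{K_j}$ under $\tau_j$
is carried by a Haar null Borel set $N_j$.  Each $\tau_j(s)^{-1}N_j$ is
Haar null.  By Fubini's theorem we can thus choose $g\in O_1$ so that,
for every $j$,
\[
\tau_j(s)\in N_j\quad\text{and}\quad\tau_j(s)g\notin N_j
\qquad\text{for $\lambda$-a.e.\ $s\in K_j$.}
\]
Let $S$ be the complement in $K$ of the exceptional sets.  By (S),
$g=[s,t]$ with $s,t\in S$, and these two points lie in a common $K_j$
because $g\in O_1$.  Then \eqref{tau} gives
$\tau_j(s)g=\tau_j(t)\in N_j$, a contradiction.

By the Lebesgue decomposition, some $K_j$ therefore contains a compact
set $K'$ with $\lambda(K')>0$ such that $\tau:=\tau_j$ carries
$\lambda|_{K'}$ to a measure dominated by Haar measure.

\step{Step 5: coordinates.}
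For $b\in\mathsf X_i$, let
\[
A(b)=\{\alpha_s^{-1}\alpha_tb:s,t\in K'\},
\]
where only defined values are included.  This set is compact, and it
contains every $x$ for which $\rho_x^{K'}$ and $\rho_b^{K'}$ are not
mutually singular.  By separability of $L^1(P_{Y_i})$, countably many
sets $A(b)$ cover all the $x$ with $0\ne\rho^{K'}_x\ll P_{Y_i}$.  For
$\lambda\times\mu_1\times\mu_2$-almost every point $(t,x_1,x_2)$ of $D$
with $t\in K'$, both $x_1$ and $x_2$ are of this kind.  Such points of
$D$ form a set of positive measure.  So for some $b_1$ and $b_2$, the
event
\[
(\Theta,X_1,X_2)\in D\cap\bigl(K'\times A(b_1)\times A(b_2)\bigr)
\]
has positive probability.  From now on we condition on it.

Define $\xi_i:A(b_i)\to G$ by $\xi_i(\alpha_s^{-1}\alpha_tb_i)=[s,t]$.
This map is well defined by the definition of $\sim$, injective by (R),
and continuous because its graph is compact.  Put
\[
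\Theta^*=\tau(\Theta),\qquad X_i^*=\xi_i(X_i),\qquad
Y_i^*=\Theta^*X_i^*,\qquad Z^*=(X_1^*)^{-1}X_2^*.
\]
Then $\Theta^*\equiv\Theta$ and $X_i^*\equiv X_i$.

We show that $Y_i^*$ is a function of $Y_i$.  Suppose that
$\alpha_tx=\alpha_{t'}x'$, where $t,t'\in K'$ and where $x=\gamma b_i$
and $x'=\gamma'b_i$ for letters $\gamma,\gamma'\in(K')^2$.  The words
$(t',t)\gamma$ and $\gamma'$ agree at $b_i$, so
$[t',t]\,\xi_i(x)=\xi_i(x')$.  All three elements lie in $O$, so the
equation holds in $G$.  By \eqref{tau},
\[
\tau(t)\xi_i(x)=\tau(t')\xi_i(x').
\]
Thus the compact set of all pairs $(\alpha_tx,\tau(t)\xi_i(x))$ is the
graph of a function, as required.

By Step 4, $\Theta^*$ has a Haar density.  Since $(\Theta^*,X_i^*)$ has
a joint density, Fubini's theorem shows that $Y_i^*=\Theta^*X_i^*$ has a
Haar density.  Since $(\Theta^*,Y_i^*)$ has a joint density,
$X_i^*=(\Theta^*)^{-1}Y_i^*$ has a Haar density too.  The triple
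$(\Theta^*,X_1^*,X_2^*)$ is dominated by the product of its marginals,
and so it has a Haar density.

It remains to make $Y_i^*$ and $Z^*$ into recodings.  The variable $Y_i$
is a function of $(\Theta,Y_i^*)$, because this pair determines $X_i$.
Lemma~\ref{descent}, with $U=\Theta$, $V=R=Y_i$ and $W=Y_i^*$, gives
$Y_i^*\equiv Y_i$ for both $i$ after further conditioning.  Now
$(Y_1^*,X_1^*,X_2^*)$ has a Haar density, so $U=Y_1$ and $V=(X_1,X_2)$
have a joint density.  Both $Z$ and $Z^*=(Y_1^*)^{-1}Y_2^*$ are
functions of $V$, and both are functions of $(Y_1,Y_2)$.  Together with
$Y_1$, each of them determines $Y_2$, and hence determines the other.
Two more applications of Lemma~\ref{descent} give $Z^*\equiv Z$ on an
event of positive probability.  On this event we have a Haar
configuration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unique}]
We use the majority argument familiar from the correction of approximate
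homomorphisms.  Write $U'=f_1(U)$, $V'=f_2(V)$ and
$(U')^{-1}V'=f_3(U^{-1}V)$.  Choose a compact set $D^0\subset G^2$ of
positive probability on which the density of $(U,V)$ is positive and
\begin{equation}\label{pexider}
f_1(x)^{-1}f_2(y)=f_3(x^{-1}y),
\end{equation}
and such that $f_1$ and $f_2$ are continuous on its respective
projections.  Apply Lemma~\ref{prune} with $\mathsf T$ a point, left
Haar measure $m$ on both factors, and $\eps=1/10$.  The projections
$A_i$ of the resulting set $D$ fill at least $9/10$ of $B_i$.  Choose a
neighborhood $N$ of $1$ such that
$m(B_i\setminus g^{-1}B_i)\le m(B_i)/10$ for $g\in N$ and $i=1,2$.

Fix $g\in N$.  There are points $x$ with $x,gx\in A_1$.  For any such
point, the set of $y$ with $(x,y)\in D$ and $(gx,gy)\in D$ fills at
least $7/10$ of $B_2$.  For these $y$, \eqref{pexider} gives
\[
f_1(gx)f_1(x)^{-1}=f_2(gy)f_2(y)^{-1}.
\]
Any two such sets of $y$ meet, so the left side has a value $\phi(g)$
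that does not depend on $x$.  Conversely, every $y$ with $y,gy\in A_2$
occurs for some $x$, so the right side equals $\phi(g)$ for all such
$y$.

If $g,h,gh\in N$, the points $x$ with $x,hx,ghx\in A_1$ fill at least
half of $B_1$, and any one of them shows that $\phi(gh)=\phi(g)\phi(h)$.
The map $\phi$ is continuous because $A_1$ is compact and $f_1$ is
continuous on it.  Thus $\phi$ is a common slope on the event
$(U,V)\in D$, which has positive probability.

By exhaustion, a common slope exists piecewise.  Exchanging the primed
and unprimed variables, we obtain a common slope in the other direction
as well.  The two are inverse to each other by the uniqueness of slopes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{assoc}]
Let $(U,V,W)$ have the distribution $\mu^3$ conditioned on the set where
associativity holds.  Put
\[
\Theta=U,\quad X_1=V,\quad X_2=V\circ W,\quad
Y_i=\Theta\circ X_i,\quad Z=W.
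\]
Then $X_2=X_1\circ Z$ and $Y_2=Y_1\circ Z$, so by injectivity this is a
configuration.  By the assumption on null sets and Fubini's theorem,
$(\Theta,X_1,X_2)$ is dominated by $\mu^3$, and each of $(\Theta,Y_i)$
and $(X_i,Y_i)$ is dominated by $\mu^2$.  Theorem~\ref{main} gives a
piece on which the configuration is Haar.  Let $f_1,f_2,f_3$ be the maps
that recode $\Theta,X_1,Y_1$ there.  Restrict each to a Borel set $A_k$
of full conditional probability on which it is injective and on which
the conditional density of the variable w.r.t.\ $\mu$ is positive.
\end{proof}

\subsection{Generalization}

For $n$ variables, \citet[Theorem~3]{kujala2011} gives rules for passing
from some joint densities to others, including their preservation under
functions.  One would like a complete procedure that takes the densities
and functional relations assumed in a model and tells where Bayes'
formula is valid.  Theorems~\ref{main} and~\ref{unique} imply that there
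is none.

\begin{theorem}\label{undecidable}
  No algorithm solves the following problem.  The input is a finite list
  of assumptions on random variables $V_1,\dots,V_n$, each of the form
  ``the $V_i$, $i\in I$, have a joint density'' or ``$V_k$ is a function
  of $(V_i,V_j)$''.  The question is whether, for all random variables
  in standard Borel spaces that satisfy the assumptions, Bayes' formula
  is valid for the pair consisting of $V_1$ and $(V_2,V_3)$.
\end{theorem}

For exact conditional independence of discrete variables, undecidability
was proved by \citet{li2023} and by \citet{kuhne2022}.  We borrow from
the latter the encoding of a group presentation by a Dowling geometry.
Their conclusions do not transfer directly, since all discrete variables
have joint densities.

\begin{proof}
Fix a finitely presented group $\Gamma$ with unsolvable word problem
\citep{novikov1955,boone1959}.  It is necessarily infinite.  Let $w$ be
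a word in its generators.  Add symbols for the identity, for inverses,
and for the initial segments of the relators and of $w$.  This
effectively gives a presentation of $\Gamma$ with a finite set
$\mathcal S$ of generators and relations $ab=c$, indexed by a finite set
$\mathcal R$ of triples $(a,b,c)$.  We arrange that $\mathcal S$
contains distinct symbols $e$ and $d$ representing $1$ and $w$, and that
$(s,e,s)$ and $(e,s,s)$ belong to $\mathcal R$ for all $s\in\mathcal S$.

Take variables $E_1,E_2,E_3$ and $C^s_{ij}$, for $s\in\mathcal S$ and
$1\le i<j\le3$, with the following assumptions:
\begin{enumerate}
\item[(a)] $(E_1,E_2,E_3)$ has a joint density, as do all the pairs
  $(E_i,C^s_{ij})$ and $(E_j,C^s_{ij})$,
\item[(b)] in each triple $(E_i,E_j,C^s_{ij})$, and in each triple
  $(C^a_{12},C^b_{23},C^c_{13})$ with $(a,b,c)\in\mathcal R$, every
  member is a function of the other two.
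\end{enumerate}
We show that these assumptions force $E_2$ and $(C^e_{12},C^d_{12})$ to
have a joint density if and only if $w=1$ in $\Gamma$.

\step{The case $w\ne1$.}
Let $\Gamma$ act by shifts on the compact group $(\mathbb Z/2)^\Gamma$.
Take the $E_i$ independent and uniform on this group, and put
$C^s_{ij}=E_i+sE_j$.  Then (a) and (b) hold, since
$C^a_{12}+aC^b_{23}=C^c_{13}$ whenever $ab=c$.  The variable
\[
C^e_{12}+C^d_{12}=E_2+wE_2
\]
has infinitely many independent fair bits among its coordinates, so it
has no atoms and has no joint density with itself.  It is a function of
$E_2$ and also of $(C^e_{12},C^d_{12})$.  Hence these two have no joint
density.

\step{The case $w=1$.}
Consider any variables that satisfy (a) and (b).  For each
$r=(a,b,c)\in\mathcal R$,
\[
(\Theta,X_1,X_2,Y_1,Y_2,Z)=(E_1,E_2,E_3,C^a_{12},C^c_{13},C^b_{23})
\]
is a configuration satisfying condition 1 of Theorem~\ref{main}.  We say
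that $r$ \emph{contains} its three $C$-variables.  Pass to a piece on
which all these configurations are Haar, in groups $G^r$.  Putting
$(E_1^r,E_2^r,E_3^r)=((\Theta^*)^{-1},X_1^*,X_2^*)$, we obtain recodings
$E_i^r\equiv E_i$ that jointly have a Haar density and satisfy
\[
C^s_{ij}\equiv(E_i^r)^{-1}E_j^r\qquad\text{whenever $r$ contains $C^s_{ij}$.}
\]
By Theorem~\ref{unique}, we may refine the pieces so that the following
holds.  If $r$ and $r'$ both contain $C^s_{ij}$, then one local
isomorphism is the slope both of $E_i^{r'}$ w.r.t.\ $E_i^r$ and of
$E_j^{r'}$ w.r.t.\ $E_j^r$.

Write $0=(e,e,e)$.  We claim that every $E_i^r$ has an invertible slope
$\phi_i^r$ w.r.t.\ $E_i^0$.  The triple $(e,s,s)$ shares $C^e_{12}$ with
$0$, which settles it for $i=1,2$.  The triple $(s,e,s)$ shares
$C^e_{23}$ with $0$, which settles it for $i=2,3$.  These two triples
share $C^s_{13}$, so composition supplies the remaining slope for each.
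Finally, $(a,b,c)$ shares $C^a_{12}$ with $(a,e,a)$ and $C^b_{23}$ with
$(e,b,b)$.  This proves the claim.

For any $r$ containing $C^s_{ij}$, put
\[
\psi_{ij}(s)=(\phi_i^r)^{-1}\phi_j^r,
\]
an element of the group of local automorphisms of $G^0$.  It does not
depend on $r$, since changing $r$ composes $\phi_i^r$ and $\phi_j^r$ on
the left with the same local isomorphism.  By construction,
\[
\psi_{ij}(e)=\mathrm{id},\qquad
\psi_{12}(a)\psi_{23}(b)=\psi_{13}(c)\quad\text{for $(a,b,c)\in\mathcal R$.}
\]
The triples $(s,e,s)$ and $(e,s,s)$ show that
$\psi_{12}=\psi_{13}=\psi_{23}$.  The common map respects the defining
relations, and so it extends to a homomorphism on $\Gamma$.

As $w=1$, we conclude that $\psi_{12}(d)=\mathrm{id}$.  For $r=(d,e,d)$,
this says that $\phi_1^r$ and $\phi_2^r$ are the same local isomorphism
$\phi$.  Split the piece into countably many parts on which $E_1^0$ and
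$E_2^0$ stay sufficiently close to fixed values $a_1$ and $a_2$, chosen
in the sets that appear in the definition of slope.  On each part,
$E_i^r=\phi(E_i^0a_i^{-1})\,a_i'$ for $i=1,2$, with constants $a_i'$.
Therefore
\[
(E_1^r)^{-1}E_2^r=(a_1')^{-1}\,
\phi\bigl(a_1(E_1^0)^{-1}E_2^0a_2^{-1}\bigr)\,a_2'.
\]
So $C^d_{12}$ is piecewise a function of $C^e_{12}$.  By (a), $E_2$ and
$(C^e_{12},C^d_{12})$ have a joint density piecewise, and hence they
have a joint density.

An algorithm for the stated problem would thus solve the word problem
for $\Gamma$.
\end{proof}

\end{document}
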